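# Congenial Privacy Dominates Post-Processing under Linear Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curator who must publish certain linear statistics exactly can condition the privacy noise on these invariants, as Gong and Meng proposed, or can add unconstrained noise and repair the result. We prove that conditioning is at least as accurate, for every system of linear equalities and every translation-equivariant repair. The theorem covers Laplace, Double Geometric and discrete Gaussian noise. The conditioned release has no larger mean squared error on any linear query, no larger expected $L_1$ or $L_2$ error, and at most twice the expected error in any norm. For Laplace and Double Geometric noise the advantage is strict unless the invariants merely publish individual cells. The proof represents the two errors as the difference and the sum of two conditionally i.i.d. vectors. A special case is a conjecture of Liu, Sun, Zhou and Feng. Repairs that are not equivariant do no better in the worst case over large tables. Nonnegativity behaves in the opposite way, and we give guarantees for conditioning on the equalities and then projecting onto the inequalities.

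## 1 Two ways to honor a mandate

### 1.1 Balancing the books

Statistical agencies protect respondents by perturbing counts, yet some figures, such as the population of a state, must appear exactly as enumerated. The agency resembles a bookkeeper who has to alter every line of a ledger while leaving its totals intact. She can draw only those alterations that already balance. Or she can alter the lines freely and reconcile them afterwards.

The second course is *post-processing*. It is the prevailing practice, and the 2020 U.S. Census followed it [1]. The first is the *congenial* mechanism of Gong and Meng [12], who recommended it because its output has an explicit distribution that analysts can build into their inference. Does this transparency cost accuracy? Post-processing would seem to have the upper hand, since its designer may choose any algorithm and tune it to the query and the loss. Conditioning offers nothing to tune.

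We show that under equality constraints this freedom never pays, for a class of losses that includes the usual ones. One conditioned release, read at face value, does at least as well on every linear query as the best equivariant algorithm designed for that query. This holds for every privacy loss budget and every dimension. It holds even when the conditioned release must be integer-valued and its competitor need not be.

### 1.2 From two bins to all tables

Gong and Meng compared the approaches for Laplace noise on two bins with a fixed total. There, conditioning halves the variance of least squares projection at the same attained privacy loss, so projection is inadmissible. Zhu, Van Hentenryck and Fioretto [20] computed the variance of projection for any number of bins. Liu, Sun, Zhou and Feng [17] showed that conditioning wins for three bins, and conjectured that it wins for any number. For continuous spherical Gaussian noise the two approaches coincide [9]. Dharangutte, Gao, Gong and Yu [7] studied conditioned noise on integer lattices, proving privacy, unbiasedness and asymptotic tail bounds. Other noise designs for invariants appear in [6, 14]. We know of no earlier comparison of conditioning with general post-processing.

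Our proof uses two older ideas. Replacing two independent variables by their sum and difference is Ginibre's method for correlation inequalities [10], which Messager, Miracle-Solé and Pfister [18] used to compare shifted and unshifted systems. Regev and Stephens-Davidowitz [19] applied this rotation to lattice Gaussians, and their inequality yields the Gaussian case of our comparisons of variances and exponential moments. The second idea is that the difference of two i.i.d. vectors is on average smaller than their sum [3, 16]. What we add is a coupling that joins these ideas and applies to the noise of pure differential privacy.

### 1.3 The mechanisms

Let $s\in\mathbb R^d$ be the confidential table, and let the invariants be $As$ for a fixed matrix $A$. Write $H=\ker A$, and let $P$ be the orthogonal projector onto $H$. The tables that agree with the disclosure form the *fiber* $s+\Lambda$, where $\Lambda=H$ for real tables and $\Lambda=H\cap\mathbb Z^d$ for integer tables. Inequality constraints are deferred to Section 4.

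It is useful to allow more. By a *group* we mean a linear subspace or a lattice in $\mathbb R^d$, equipped with Lebesgue or counting measure. Fix groups $\Lambda\subseteq G$ and a positive continuous *profile* $p$ on $\mathbb R^d$ that is integrable on both.

**Definition 1.1.** Let $U$ have density proportional to $p$ on $G$, and let $U^*$ have density proportional to $p$ on $\Lambda$. The unconstrained and congenial mechanisms are
$$M(s)=s+U,\qquad M^*(s)=s+U^*.$$

Two cases matter most, and both have $p(u)=e^{-\epsilon\|u\|_1}$. The *Laplace case* has $G=\mathbb R^d$ and $\Lambda=H$. The *Double Geometric case* has $G=\mathbb Z^d$ and $\Lambda=H\cap\mathbb Z^d$.

**Definition 1.2.** A *post-processor* is a measurable map $f(m,\omega)$ into $\mathbb R^d$, where $m$ is the noisy table and $\omega$ is independent randomness. It may depend on the fiber. It is *equivariant* if
$$f(m+v,\omega)=f(m,\omega)+v\quad\text{for all }v\in\Lambda.$$
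Its error is $W_f=f(s+U,\omega)-s$.

Minimizing any discrepancy $\Delta(m-y)$ over $y$ in the fiber is equivariant, provided ties are broken according to $m-y$. So are rounding schemes based on fractional parts, and the posterior mean or median under a flat prior on the fiber. Least squares projection $f_{L_2}$ onto $s+H$ has error $PU$. We do not require the output of $f$ to be integral, or even to satisfy the invariants.

For a mechanism $N$ and two tables in one fiber, define the attained privacy loss
$$\ell_N(s,s')=\sup_B\log\frac{\Pr(N(s)\in B)}{\Pr(N(s')\in B)}.$$
When $p(u)=e^{-\epsilon\|u\|_1}$, we have
$$\ell_{M^*}(s,s')=\ell_M(s,s')=\epsilon\|s-s'\|_1. \tag{1.1}$$
Indeed, the normalizing constants do not depend on the table. Both likelihood ratios therefore equal $p(y-s)/p(y-s')$, which is largest at $y=s$. Thus conditioning on equalities does not inflate the budget, as noted in [7, 17].

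## 2 A difference and a sum

### 2.1 Splitting the noise

**Definition 2.1.** A profile $p$ is *splittable* if there are a $\sigma$-finite measure $\mu$ and a jointly measurable function $k_r(y)\ge0$ such that
$$p\Big(\frac{y+y'}2\Big)\,p\Big(\frac{y-y'}2\Big)=\int k_r(y)\,k_r(y')\,\mu(dr)\qquad(y,y'\in\mathbb R^d). \tag{2.1}$$

**Lemma 2.2.** *The profile $e^{-\epsilon\|u\|_1}$ is splittable. One may take $k_r$ to be the indicator of the box $\prod_j[-r_j,r_j]$, with the $r_j$ independent exponentials of rate $\epsilon$ under $\mu$. More generally, $\prod_jp_j(u_j)$ is splittable whenever each $p_j$ is a scale mixture of centered Gaussians.*

*Proof.* Products of representations (2.1) have the same form, so it suffices to treat one coordinate. We have $|y+y'|/2+|y-y'|/2=\max(|y|,|y'|)$, and
$$e^{-\epsilon\max(|y|,|y'|)}=\int_0^\infty\mathbf 1(|y|\le r)\,\mathbf 1(|y'|\le r)\,\epsilon e^{-\epsilon r}\,dr.$$
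Next let $p(u)=\mathbb Ee^{-\lambda u^2}$, and let $\lambda'$ be an independent copy of $\lambda$. Symmetrizing in $\lambda$ and $\lambda'$ turns the left side of (2.1) into
$$\mathbb E\Big[e^{-(\lambda+\lambda')(y^2+y'^2)/4}\cosh\frac{(\lambda-\lambda')yy'}2\Big].$$
The power series of $\cosh$ has only even powers and positive coefficients, which gives (2.1). ∎

The lemma includes the discrete Gaussian mechanism [4], and it allows the budget to differ between cells.

**Theorem 2.3 (splitting).** *Let $p$ be splittable and let $f$ be equivariant. There are a random element $\Xi$ and random vectors $X,X'$, i.i.d. given $\Xi$, such that*
$$U^*\overset L=X-X',\qquad W_f\overset L=X+X'.$$

*Proof.* Take $U$, $U^*$ and $\omega$ independent. Write $U=T+V$, where $V\in\Lambda$ and $T$ is the representative of the coset $U+\Lambda$. If $\Lambda$ is a lattice, take representatives in a measurable fundamental domain. If it is a subspace, take them in its orthogonal complement in $G$. Given $T=t$, the pair $(V,U^*)$ has density proportional to $p(t+v)p(u)$ on $\Lambda\times\Lambda$.

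Put
$$Y=U+U^*,\qquad Y'=U-U^*,$$
and consider the map $(v,u)\mapsto(t+v+u,\;t+v-u)$. If $\Lambda$ is a lattice, this is a bijection from $\Lambda\times\Lambda$ onto the pairs in $t+\Lambda$ that are congruent modulo $2\Lambda$. Its image is the disjoint union of the sets $C\times C$, where $C$ runs over the cosets of $2\Lambda$ in $t+\Lambda$. If $\Lambda$ is a subspace, the same holds with the single class $C=t+\Lambda$, and the Jacobian is constant. In both cases, given $T=t$, the density of $(Y,Y')$ on $\bigcup_C C\times C$ is proportional to the left side of (2.1).

We can therefore introduce a variable $R$ so that, given $T=t$, the triple $(Y,Y',R)$ has law proportional to
$$k_r(y)\,k_r(y')\,dy\,dy'\,\mu(dr),\qquad (y,y')\in\textstyle\bigcup_C C\times C. \tag{2.2}$$
We keep $\omega$ independent of all these variables. Let $C$ now denote the class containing $Y$ and $Y'$, and set $\Xi=(T,C,R,\omega)$. By (2.2), given $\Xi$, the vectors $Y$ and $Y'$ are i.i.d. with density proportional to $k_R$ on $C$.

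Equivariance gives
$$W_f=f(s+T,\omega)+V-s=U+c,\qquad c=f(s+T,\omega)-s-T. \tag{2.3}$$
The vector $c$ depends only on $(T,\omega)$. Hence $X=(Y+c)/2$ and $X'=(Y'+c)/2$ are i.i.d. given $\Xi$. Their difference is $U^*$ and their sum is $W_f$. ∎

All the freedom of the post-processor lies in the shift $c$, which moves $X$ and $X'$ together. A good shift reduces their common mean. Taking the difference removes that mean altogether.

### 2.2 Domination

A loss has *negative type* if
$$L(u)=u^\top\Gamma u+\int(1-\cos w\cdot u)\,\nu(dw),$$
where $\Gamma\succeq0$ and $\nu$ is a measure with $\int\min(1,\|w\|_2^2)\,\nu(dw)<\infty$. Examples are $|q\cdot u|^\kappa$ and $\|u\|_2^\kappa$ for $0<\kappa\le2$, and sums of such losses; see [16]. In particular the class contains the $L_1$ and $L_2$ distances used in [12].

**Theorem 2.4 (domination).** *Let $p$ be splittable and let $f$ be equivariant.*

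*(a) For every loss $L$ of negative type, $\mathbb EL(U^*)\le\mathbb EL(W_f)$. Also $\Pr(q\cdot U^*=0)\ge\Pr(q\cdot W_f=0)$ for every $q\in\mathbb R^d$.*

*(b) For every $z\in\mathbb R^d$, $\mathbb Ee^{z\cdot U^*}\le\mathbb E\cosh(z\cdot W_f)$.*

*(c) For every even convex $L\ge0$, $\mathbb EL(U^*/2)\le\mathbb EL(W_f)$. For every seminorm and every $x\ge0$,*
$$\Pr(\|U^*\|>2x)\le2\Pr(\|W_f\|>x).$$

*Proof.* (a) We apply the argument of [16] conditionally. Put $\chi(w)=\mathbb E[e^{iw\cdot X}\mid\Xi]$. Then
$$\mathbb E\cos(w\cdot U^*)-\mathbb E\cos(w\cdot W_f)=\mathbb E\big[|\chi(w)|^2-\operatorname{Re}\big(\chi(w)^2\big)\big]=2\,\mathbb E\big[(\operatorname{Im}\chi(w))^2\big]\ge0. \tag{2.4}$$
Integrating against $\nu$ handles the integral part of $L$. For the quadratic part, (2.4) gives
$$\mathbb E\,\frac{2(1-\cos(\theta q\cdot U^*))}{\theta^2}\le\mathbb E(q\cdot W_f)^2,$$
and Fatou's lemma applies as $\theta\to0$. For the last claim, let $n\to\infty$ in the negative type loss $1-e^{-n|q\cdot u|}$.

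(b) Put $a_\pm=\mathbb E[e^{\pm z\cdot X}\mid\Xi]\in(0,\infty]$. Given $\Xi$, the two sides are $a_+a_-$ and $(a_+^2+a_-^2)/2$.

(c) Let $X''$ be a third conditionally independent copy of $X$. Then
$$X-X'=(X+X'')-(X'+X''),$$
and each bracket is distributed as $W_f$. Convexity and evenness give the first claim. The triangle inequality and a union bound give the second. ∎

Take $f$ to be the flat-prior posterior mean. The theorem then says that an analyst who holds the raw noisy measurements and the invariants, and has unlimited computing power, estimates no linear query with smaller mean squared error than someone who reads it off the congenial table.

### 2.3 Real-valued tables

In the Laplace case the factors of two in part (c) disappear. The proof follows the Gaussian mixture method of Eskenazis, Nayar and Tkocz [8], whose correlation inequality implies the case of linear $f$.

**Theorem 2.5.** *In the Laplace case, for every equivariant $f$ and every closed convex set $K=-K$,*
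$$\Pr(U^*\in K)\ge\Pr(W_f\in K).$$
*Consequently $\mathbb EL(U^*)\le\mathbb EL(W_f)$ for every even convex $L\ge0$.*

*Proof.* We may assume that $A$ has full row rank and that $0<\dim H<d$, the extreme cases being covered by the same argument with empty matrices. There are independent exponential variables $\tau_j$ such that $U\mid\tau\sim N(0,D_\tau)$, where $D_\tau=\operatorname{diag}(\tau)$. Let the columns of $B$ be a basis of $H$. Given $\tau$ and $AU$, the vector $U$ is Gaussian with covariance
$$\Sigma_\tau=B(B^\top D_\tau^{-1}B)^{-1}B^\top .$$
Let $g(\tau)$ be the $N(0,\Sigma_\tau)$ probability of $K$.

Anderson's inequality [2] states that shifting a centered Gaussian cannot increase the probability of $K$. By (2.3), $W_f-U$ depends only on $(AU,\omega)$, so $\Pr(W_f\in K)\le\mathbb Eg(\tau)$. The same inequality shows that $g$ is nonincreasing in each $\tau_j$, because $\Sigma_\tau$ is nondecreasing.

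The $N(0,D_\tau)$ density restricted to $H$ equals a constant, times $b(\tau)=\det(AD_\tau A^\top)^{-1/2}$, times the $N(0,\Sigma_\tau)$ density on $H$. Here $\mathbb Eb(\tau)<\infty$ because $p$ is integrable on $H$. Hence
$$\Pr(U^*\in K)=\mathbb E[b(\tau)g(\tau)]\big/\mathbb Eb(\tau).$$
The function $b$ is also nonincreasing in each coordinate. Two such functions of independent variables are nonnegatively correlated [13], so the ratio is at least $\mathbb Eg(\tau)$. The last claim follows by taking $K$ to be the sublevel sets of $L$. ∎

## 3 What the repair costs

### 3.1 A tie is the exception

Call cell $j$ *coupled* if column $j$ of $A$ is nonzero and some $v\in\Lambda$ has $v_j\ne0$. Such a cell enters an invariant without being determined by the invariants. If no cell is coupled, the invariants merely publish certain cells. In the Laplace and Double Geometric cases, resetting those cells then turns $M$ into $M^*$. In every other situation, post-processing loses.

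**Theorem 3.1.** *In the Laplace or Double Geometric case, let cell $j$ be coupled. For every equivariant $f$ and every $0<\kappa\le2$,*
$$\mathbb E|U^*_j|^\kappa<\mathbb E|(W_f)_j|^\kappa .$$
*Theorem 2.4(a) is also strict for the losses $\|u\|_1$, $\|u\|_2$ and $\|u\|_2^2$.*

*Proof.* Use the boxes of Lemma 2.2 in Theorem 2.3, so that $X$ is bounded given $\Xi$. All the expected losses of $U^*$ are finite. We first show that equality for any of these losses forces
$$\mathbb E[X_j\mid\Xi]=0\quad\text{almost surely}. \tag{3.1}$$
For $u_j^2$, the gap between the two sides is $4\,\mathbb E\big[\mathbb E[X_j\mid\Xi]^2\big]$. For $|u_j|^\kappa$ with $\kappa<2$, the measure $\nu$ has a positive density on the $j$th axis. For $\|u\|_2$, it has a positive density on $\mathbb R^d$. In these two cases equality, (2.4) and continuity imply that almost surely $\operatorname{Im}\chi(\theta e_j)=0$ for all $\theta$. Differentiating at zero gives (3.1). The losses $\|u\|_1$ and $\|u\|_2^2$ are sums of cell losses, each of which satisfies the weak inequality, so they reduce to the cases just treated.

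Since $X=(Y+c)/2$, (3.1) says that $\mathbb E[Y_j\mid\Xi]$ is determined by $(T,\omega)$. We show that it is not.

Choose a row $a$ of $A$ with $a_j\ne0$, a vector $v\in\Lambda$ with $h=v_j>0$, and a small $\eta>0$. With positive probability, the coset $T+\Lambda$ contains a point $y$ with $\|y-he_j\|_\infty<\eta$. Fix such a coset. By (2.2), the conditional density of $R$ is positive at every $r$ whose open box meets the coset. Using the points $y$ and $y-v$, we see that both of the events
$$F_1=\{R_i<2\eta\text{ for all }i\ne j\},\qquad F_2=\{R_j<2\eta\}$$
have positive probability given $(T,\omega)$.

On $F_2$ we have $|Y_j|\le2\eta$. On $F_1$, the identity $a\cdot Y=a\cdot y$ gives $|Y_j-h|\le3\eta\|a\|_1/|a_j|$. For small $\eta$ these two intervals are disjoint. Both events are determined by $\Xi$, so $\mathbb E[Y_j\mid\Xi]$ falls in each interval with positive conditional probability. This contradicts (3.1). ∎

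Let the only invariant be the total of $d\ge2$ bins, and take $f=f_{L_2}$ and $\kappa=2$. In the Laplace case we obtain
$$\operatorname{Var}(U_j^*)<\frac2{\epsilon^2}\Big(1-\frac1d\Big),$$
which is the conjecture of [17].

### 3.2 Least squares is inadmissible

Gong and Meng point out that a post-processor may attain a smaller privacy loss than its nominal one, and so earn its larger error. Least squares cannot claim this, with or without rounding.

**Proposition 3.2.** *In the Laplace or Double Geometric case, let $f$ be equivariant with $f-f_{L_2}$ bounded. If $v\in\Lambda\cap\{0,\pm1\}^d$, then $\ell_{f\circ M}(s+v,s)=\epsilon\|v\|_1$.*

*Proof.* The upper bound follows from (1.1), since the same map $f$ is used throughout the fiber. As $Pv=v$, the difference $v\cdot W_f-v\cdot U$ is bounded. Hence $\mathbb Ee^{\theta v\cdot W_f}<\infty$ for $0<\theta<\epsilon$. Equivariance and $v\cdot v=\|v\|_1$ give
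$$\mathbb Ee^{\theta v\cdot f(M(s+v))}=e^{\theta\|v\|_1}\,\mathbb Ee^{\theta v\cdot f(M(s))}.$$
So the attained loss is at least $\theta\|v\|_1$. Let $\theta\uparrow\epsilon$. ∎

Nonzero moves of this kind exist for group totals, for proper margins of a multiway table, and for the equality constraints on the sex-by-age table of [12]. In these settings $f\circ M$ and $M^*$ have the same attained budget, $\sup\ell(s,s')/\|s-s'\|_1=\epsilon$. By Theorems 2.4 and 3.1, $M^*$ has no larger mean squared error on any query, and strictly smaller error on every coupled cell. The inadmissibility found for two bins therefore holds for all these tables.

### 3.3 The size of the gap

**Proposition 3.3.** *In the Laplace case, for every equivariant $f$,*
$$\mathbb E\|U^*\|_1=\frac1\epsilon\sum_jP_{jj},\qquad\mathbb E\|W_f\|_1\ge\frac1{2\epsilon}\sum_j\sqrt{P_{jj}}.$$

*Proof.* By polar coordinates, $\|U^*\|_1$ is Gamma distributed with rate $\epsilon$ and shape $\dim H=\sum_jP_{jj}$.

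If $P_{jj}>0$, put $v=Pe_j/P_{jj}$. Then $v\in H$, $v_j=1$ and $\|v\|_2=P_{jj}^{-1/2}$. Integrating the derivative of the density along $v$ shows that the total variation distance between $U$ and $U+\theta v$ is at most
$$\frac{\theta\epsilon}2\,\mathbb E\Big|\sum_iv_i\operatorname{sgn}U_i\Big|\le\theta\beta,\qquad\beta=\frac{\epsilon}{2\sqrt{P_{jj}}}.$$
This shift adds $\theta$ to $(W_f)_j$. So $(W_f)_j$ gives probability at most $\theta\beta$ to any interval of length $\theta$, and $\mathbb E|(W_f)_j|\ge1/(4\beta)$. ∎

**Example 3.4 (many margins).** Consider a $2\times\cdots\times2$ table with $d$ cells, all of whose proper margins are invariant. Then $H$ is spanned by a vector of signs, and $P_{jj}=1/d$. The congenial $L_1$ error is $1/\epsilon$, while every equivariant repair has error at least $\sqrt d/(2\epsilon)$. Thus the gap is unbounded. When the invariants are few the gain in $L_1$ error is modest, since leaving $M$ untouched already gives $d/\epsilon$.

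### 3.4 Three uses of the comparison

**Error bars in closed form.** In the Laplace and Double Geometric cases, Theorem 2.4 with $f=f_{L_2}$ gives
$$\operatorname{Cov}(U^*)\preceq\operatorname{Var}(U_1)\,P,\qquad\mathbb Ee^{z\cdot U^*}\le\prod_j\mathbb Ee^{(Pz)_jU_j}.$$
Variances and Chernoff intervals computed for least squares are therefore conservative for the congenial release. Taking instead $G=H$ and $f$ the identity gives $\mathbb E\|U^*\|_1\le(\dim H)/\epsilon$ in the Double Geometric case.

**Several phases of processing.** Let $G$ be the group of moves that preserve only some of the invariants. Then $M$ is itself a congenial mechanism. Theorem 2.4 shows that conditioning on all the invariants at once dominates conditioning on some and repairing the rest.

**Integrality at no cost.** The matrix mechanism [15] measures $Qx+U$, where $x\in\mathbb Z^n$, $Q$ has full column rank, and $U$ is Laplace noise. Its least squares estimate is real-valued, with covariance $2\epsilon^{-2}(Q^\top Q)^{-1}$. Release instead $x+Z$, where
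$$\Pr(Z=z)\propto e^{-\epsilon\|Qz\|_1}\quad\text{on }\{z\in\mathbb Z^n:Az=0\}.$$
This release is integral and unbiased, preserves $Ax$, and has the privacy loss of the measurement on each fiber. Apply Theorem 2.4 with $\Lambda$ the image of this lattice under $Q$, and with $f$ the identity. It gives $\operatorname{Cov}(QZ)\preceq2\epsilon^{-2}I$, and hence $\operatorname{Cov}(Z)\preceq2\epsilon^{-2}(Q^\top Q)^{-1}$.

## 4 Inequalities call for different treatment

### 4.1 Arbitrary repairs

A repair that enforces nonnegativity is not equivariant. No comparison at each single table can cover all such repairs, since a constant map is perfect at one table. In the worst case over large tables, however, giving up equivariance gains nothing.

Fix a basis of $\Lambda$. Let $B_n$ be the set of points of $\Lambda$ whose coefficients lie in $[-n,n]$. Let $\mathcal S_n$ be any subset of a fiber that contains a translate of $B_n$. For example, $\mathcal S_n$ may consist of the nonnegative tables that share their invariants with a table whose entries are all large enough.

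**Theorem 4.1.** *Let $L\ge0$ be even and continuous, with $\mathbb EL(U)<\infty$ and $L(u+u')\le b\,(L(u)+L(u'))$ for a constant $b$. Then*
$$\liminf_{n\to\infty}\ \inf_{\text{all }f}\ \sup_{s\in\mathcal S_n}\mathbb EL\big(f(M(s))-s\big)\ \ge\ \inf_{\text{equivariant }f}\mathbb EL(W_f).$$

This is the classical minimax argument for location families [11], and Appendix A gives the proof. Norms and losses of negative type satisfy the growth condition with $b=2$. For splittable $p$, the right side is bounded below by Theorem 2.4.

### 4.2 Where conditioning loses

One might now expect that nonnegativity should also be imposed by conditioning, as it is in [12]. On sparse tables this can be costly.

**Example 4.2 (a sparse histogram).** Let $s=(N,0,\dots,0)$, and condition Double Geometric noise on both the total and nonnegativity. The released values $y_2,\dots,y_d\ge0$ have weight $\prod_{j\ge2}e^{-2\epsilon y_j}$, subject to $\sum_{j\ge2}y_j\le N$. As $N\to\infty$, the expected $L_1$ error tends to $2(d-1)/(e^{2\epsilon}-1)$.

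Nonnegative least squares releases $y_j=(s_j+U_j-\lambda)_+$, with $\lambda$ chosen to match the total. Its $L_1$ error is $2(N-y_1)$. If this is positive, then $U_j>\lambda$ for some $j\ge2$, so $N-y_1\le\lambda-U_1\le2\|U\|_\infty$. For fixed $\epsilon$, its expected error is thus $O(\log d)$, against order $d$ for conditioning.

### 4.3 Condition, then project

Let $M^\circ(s)$ be the Euclidean projection of $M^*(s)$ onto $\{y\in s+H:y\ge0\}$. This map is the same throughout the fiber, so $M^\circ$ keeps the guarantee (1.1). It avoids the doubling of the budget that conditioning on a general set may incur [12].

**Theorem 4.3.** *Consider the Laplace or Double Geometric case, and suppose that some cell is coupled.*

*(a) At every nonnegative table, $M^\circ$ has mean squared error at most $\mathbb E\|U^*\|_2^2$. There is $\delta>0$ such that, for all large $n$, every post-processor of $M$ has worst-case mean squared error on $\mathcal S_n$ at least $\mathbb E\|U^*\|_2^2+\delta$.*

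*(b) In the Double Geometric case, let the invariants be the totals of groups that partition the cells. Then $M^*$ can be post-processed into a nonnegative integer table with the correct totals, for which both claims of (a) hold with $L_1$ error in place of squared error.*

*(c) Let the tables $s^{(n)}$ vanish on a fixed set $J$ of cells, and let their other entries tend to infinity. In the Laplace case, the limiting mean squared error of $M^\circ$ at $s^{(n)}$ is at most that of nonnegative least squares applied to $M$. In the Double Geometric case it is at most four times as large.*

*Proof.* (a) Projection onto a convex set containing $s$ cannot increase the distance to $s$. For squared error, the infimum on the right of Theorem 4.1 is attained by taking $c=-\mathbb E[U\mid T]$ in (2.3). By Theorem 3.1, it exceeds $\mathbb E\|U^*\|_2^2$.

(b) While some entry is negative, add one to it and subtract one from a positive entry of the same group. Such an entry exists because the group total is nonnegative, and the process terminates. The addition lowers the $L_1$ distance to $s$ by one, and the subtraction raises it by at most one. So the final error is at most $\|U^*\|_1$. For the lower bound, argue as in (a) with coordinatewise conditional medians.

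(c) Let $K=\{u\in H:u_j\ge0\text{ for }j\in J\}$. Let $\Pi_K$ be the projection onto this cone, and put $\psi(u)=\|\Pi_Ku\|_2^2$. For fixed $u$ and large $n$, the point $s^{(n)}+\Pi_Ku$ is nonnegative. It is then the projection of $s^{(n)}+u$ onto the feasible set, which lies in $s^{(n)}+K$. The squared errors are at most $\|u\|_2^2$. By dominated convergence, the two limits are $\mathbb E\psi(U^*)$ and $\mathbb E\psi(U)=\mathbb E\psi(PU)$.

The function $\psi$ is the squared distance to the polar cone, so it is convex and homogeneous of degree two. Since $U^*$ and $PU$ are symmetric, we may replace $\psi$ by its even part. Now apply Theorem 2.5 in the Laplace case and Theorem 2.4(c) in the Double Geometric case. ∎

Part (b) covers county counts with exact state totals, and that mechanism is easy to sample exactly. For a group of $k$ cells, redraw the noise until it sums to zero. The sum has its mode at zero and variance at most $2k/\epsilon^2$. By Chebyshev's inequality, $O(1+\sqrt k/\epsilon)$ draws suffice on average.

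## 5 Discussion

### 5.1 Limits of the comparison

Theorem 2.4(a) needs some restriction on the noise and some restriction on the loss. Both examples below use two bins with a fixed total, where least squares has error $(U_1-U_2)/2$ in the first bin.

**Example 5.1 (flat noise).** Let the $U_j$ be independent and uniform on $\{-1,0,1\}$. Conditioning leaves the variance at $2/3$, while least squares lowers it to $1/3$. The reversal persists if the noise is given geometric tails of small total mass.

**Example 5.2 (a convex loss on a lattice).** Let the $U_j$ be discrete Gaussian with weights $q^{u^2}$, and let $L(u)=(|u_1|-\frac12)_+$. As $q\to0$, both risks come to leading order from the points $\pm(1,-1)$. The normalizing constants are $1+O(q^2)$ and $1+4q+O(q^2)$, so
$$\mathbb EL(U^*)=q^2+O(q^4),\qquad\mathbb EL(PU)=q^2-4q^3+O(q^4).$$
Thus the factor of two in Theorem 2.4(c) cannot in general be replaced by one.

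### 5.2 What is held equal

We compare mechanisms at equal pure privacy loss between tables in one fiber, which is the criterion of [12]. We do not claim that $M$ and $M^*$ have the same $(\epsilon,\delta)$ curves. For the Gaussian profile with scale $\sigma$, both have Rényi divergence of order $\alpha>1$ at most $\alpha\|s-s'\|_2^2/(2\sigma^2)$. The proof in [4] applies to any lattice, because shifting a lattice cannot increase its Gaussian mass.

Nor do we claim that $M^*$ is optimal among all private mechanisms. The result says that once splittable noise has been chosen, the equalities are better imposed by conditioning than by repair.

### 5.3 Future directions

The remaining argument for post-processing under equalities is computational. Group totals are easy to sample, as we saw. Chen and Liu [5] give a polynomial-time approximation scheme for counting bounded two-way tables with log-concave cell weights, a class that includes truncated Double Geometric weights. We give no efficient sampler for general invariants.

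Two statistical questions also remain. What is the best constant in Theorem 2.4(c) on lattices? And can the factor of four in Theorem 4.3(c) be removed for the invariants of an actual census, while keeping the output integral?

## A Proof of Theorem 4.1

Write $U=T+V$ as in Theorem 2.3, and let $\mu_t$ be the law of $V$ given $T=t$. Since $L(V)\le b(L(U)+L(T))$, we have $\int L\,d\mu_t<\infty$ for almost every $t$. Define
$$\rho_k(t)=\inf_{c\in\mathbb R^d}\int_{B_k}L(c+v)\,\mu_t(dv),\qquad\rho(t)=\inf_{c\in\mathbb R^d}\int_\Lambda L(c+v)\,\mu_t(dv).$$
By dominated convergence both integrals are continuous in $c$, so the infima may be taken over rational $c$. They are therefore measurable, and near-minimizers can be chosen measurably. Every error of the form $c(T)+V$ comes from an equivariant post-processor. Hence the right side of the theorem equals $\mathbb E\rho(T)$.

Let $s_0+B_n\subseteq\mathcal S_n$, and draw $s=s_0+y$ with $y$ uniform on $B_n$. The noisy table is a function of $T$ and $z=y+V$. The error of an arbitrary post-processor thus has the form $c(T,z,\omega)+V$. Given $T=t$, the pair $(z,V)$ has law
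$$|B_n|^{-1}\,\mathbf 1(z-v\in B_n)\,dz\,\mu_t(dv),$$
where $|\cdot|$ denotes the measure on $\Lambda$. The indicator equals one when $z\in B_{n-k}$ and $v\in B_k$. So the average risk, and hence the worst-case risk, is at least
$$\frac{|B_{n-k}|}{|B_n|}\,\mathbb E\rho_k(T).$$
For fixed $k$ the ratio tends to one as $n\to\infty$. By monotone convergence, it remains to show that $\rho_k(t)\uparrow\rho(t)$.

Choose $c_k$ attaining $\rho_k(t)$ to within $1/k$, and take $k$ large enough that $\mu_t(B_k)\ge1/2$. Integrating $L(c_k)\le b(L(c_k+v)+L(v))$ over $B_k$ gives
$$L(c_k)\le2b\Big(\rho(t)+1+\int L\,d\mu_t\Big),$$
so $L(c_k)$ is bounded. Finally,
$$\rho(t)\le\rho_k(t)+\frac1k+b\int_{\Lambda\setminus B_k}\big(L(c_k)+L(v)\big)\,\mu_t(dv),$$
and the last two terms tend to zero. ∎
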